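# On the Convergence of Ripple Down Rules: A Proof Without Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Martin and Compton showed that a knowledge base built with Ripple Down Rules from a complete enumeration of data converges, provided that the expert uses only finitely many attributes. Their argument bounds the number of rules and follows its growth. In this paper, we give a direct proof that makes no reference to the size of a knowledge base. An exception is never allowed to apply to a past case. Hence, once every combination of the expert's attributes has been presented, an exception applies to no case at all. The proof relies on no earlier result, and gives an explicit stage by which the knowledge base has stopped changing.

## 1 Introduction

An expert who maintains a knowledge-based system needs two assurances: that a repair will not spoil the cases already handled, and that the repairs will come to an end. Ripple Down Rules (RDR), which go back to Compton and Jansen [3], provide the first by design. An error is repaired by attaching an exception to the rule responsible, and the exception must leave past cases alone.

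The second assurance calls for a proof. Beydoun and Hoffmann [1] analysed conditions under which RDR approaches a target knowledge base. Cao, Martin and Compton [2] cast the question in terms of Gold's learning in the limit [4]. Their main result [2, Theorem 1] is that, on a complete enumeration of data, the sequence of knowledge bases is eventually constant if the expert draws all conditions from a finite set of attributes.

The only earlier proof of this theorem known to us is the original one, which counts rules. We show that the theorem can be read off the truth table of a single formula, the condition of the exception about to be added. The model and the theorem are due to [2]; our contribution is the proof.

Section 2 illustrates the idea, and Section 3 sets out the definitions. Section 4 contains the proof, a comparison with the original, and two complements. Section 5 concludes.

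## 2 Ripple Down Rules

Consider a mail filter with two attributes: *known* (the sender is known) and *link* (the message contains a link). Initially it delivers everything. A first message, from a known sender and with a link, is rightly delivered. A second one, from an unknown sender and with a link, should have been blocked. The expert creates an exception, and the rules become:

$$\text{known} \rightarrow \text{deliver}, \qquad \text{not known} \rightarrow \text{block}.$$

The exception "link $\rightarrow$ block" would have been refused, because it reverses the decision on the first message. Each past message thus forbids one row in the truth table of every later exception. When messages of all four kinds have been seen, all four rows are forbidden. The general proof is the same.

## 3 The Formal Framework

### 3.1 Basic Concepts

Formulas are propositional and built from atoms $a_0,a_1,\ldots$ We treat the tautology $\top$ as a constant. A *data case* is a finite set of atoms, viewed as the valuation that makes exactly these atoms true (in [2], atoms are represented by their indices). We set $\mathrm{Truth}(\alpha,d)=1$ if $d\models\alpha$, and $\mathrm{Truth}(\alpha,d)=0$ otherwise.

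**Definition 1.** *A* rule *is a pair $(\alpha,c)$, where the* condition *$\alpha$ is a formula and the* conclusion *$c$ is $0$ or $1$. It* applies *to the data cases that satisfy $\alpha$. A* knowledge base *is a finite set $K$ of rules such that exactly one of them applies to any given data case $d$. We write $K(d)$ for the conclusion of that rule.*

**Definition 2.** *A sequence of knowledge bases* converges *iff it is eventually constant. A sequence of data cases is* complete *iff every data case occurs in it.*

When comparing knowledge bases, we identify logically equivalent conditions and disregard rules with an unsatisfiable condition. Some such convention is implicit in [2], where replacing $(\alpha,c)$ by $(\alpha\wedge\top,c)$ and $(\alpha\wedge\neg\top,1-c)$ is said to leave a knowledge base unchanged. We return to syntactic equality after Corollary 1.

### 3.2 The Discovery Scenario

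At each step the system receives a data case and finds the rule that applies to it. The expert then supplies a formula along which that rule is split.

**Definition 3.** *Let $(d_n)_{n\ge1}$ be a sequence of data cases. A* scenario *for $(d_n)_{n\ge1}$ consists of formulas $(\delta_n)_{n\ge1}$ and knowledge bases $(K_n)_{n\ge0}$, with $K_0=\{(\top,1)\}$, that satisfy the following for all $n\geq 0$. Let $(\alpha_n,c_n)$ be the rule of $K_n$ that applies to $d_{n+1}$, and call*

$$\varepsilon_n=\alpha_n\wedge\neg\delta_{n+1}$$

*the* exception *at step $n$. Then:*

- (R) $K_{n+1}=\bigl(K_n\setminus\{(\alpha_n,c_n)\}\bigr)\cup\{(\alpha_n\wedge\delta_{n+1},\,c_n),\ (\varepsilon_n,\,1-c_n)\}$;
- (P) $K_{n+1}(d_m)=K_n(d_m)$ *whenever* $1\le m\le n$.

Clause (R) describes the revision, and clause (P) protects the past.

The *admissible* scenarios of [2, Definition 8] are those that satisfy two further clauses, given a target formula $\phi$. The first is:

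- (T) if $\mathrm{Truth}(\phi,d_{n+1})=c_n$, then $\delta_{n+1}=\top$.

The second is printed as $\mathrm{Truth}(\delta_{n+1},d_{n+1})=c_n$. This appears to be a misprint, since it forces $K_{n+1}(d_{n+1})=1$ whatever $\phi$ is. The informal description in [2, Section 3.2] asks instead that the new case be classified correctly:

- (C) $K_{n+1}(d_{n+1})=\mathrm{Truth}(\phi,d_{n+1})$.

We prove convergence from (R) and (P) alone. The result therefore covers all admissible scenarios, for every $\phi$ and under either reading.

## 4 Convergence Properties

**Theorem 1.** *Let $((\delta_n)_{n\ge1},(K_n)_{n\ge0})$ be a scenario for a complete sequence $(d_n)_{n\ge1}$ of data cases. Suppose that all $\delta_n$ are built from a finite set $A$ of atoms. Then $(K_n)_{n\ge0}$ converges.*

*Proof.* By completeness, choose $N$ such that the finitely many subsets of $A$ all occur among $d_1,\ldots,d_N$. Let $n\ge N$.

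A data case that satisfies $\varepsilon_n$ is classified as $c_n$ by $K_n$ and as $1-c_n$ by $K_{n+1}$. So by (P), no subset of $A$ satisfies $\varepsilon_n$. But by (R), $\varepsilon_n$ is built from $\top$ and the $\delta_i$, so the subsets of $A$ exhaust its truth table. Hence $\varepsilon_n$ is unsatisfiable, $\alpha_n\wedge\delta_{n+1}$ is equivalent to $\alpha_n$, and (R) reads $K_{n+1}=K_n$. ∎

For comparison, the proof in [2] observes that the conditions in a knowledge base are pairwise inequivalent and built from $A$. It deduces that the number of rules is bounded, notes that this number never decreases, and passes from the convergence of the number to the convergence of the knowledge bases.

That argument is briefly written, but its last step needs a further justification, because a knowledge base can change without growing. For instance, the response $\delta_1=\neg\top$ turns $\{(\top,1)\}$ into $\{(\top,0)\}$. A complete counting proof must therefore distinguish revisions that split a rule from those that only reverse its conclusion, and show separately that the latter come to an end.

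The proof above keeps one ingredient of the original, namely that conditions are built from $A$. It needs no comparison between rules, no bound on their number, no monotone quantity and no distinction between kinds of revision. It also gives more information: the limit is reached by a stage $N$ that depends only on $A$ and the data, whatever the target and the expert's choices.

The rest of this section is not needed for Theorem 1. It records what the same observation yields when (T) and (C) hold. In that case,

$$\delta_{n+1}\ne\top \quad\text{implies}\quad d_{n+1}\models\varepsilon_n. \tag{1}$$

Indeed, if $\delta_{n+1}\neq\top$, then (T) and (C) give $K_{n+1}(d_{n+1})=1-c_n$. As $d_{n+1}\models\alpha_n$, clause (R) shows that $d_{n+1}\models\varepsilon_n$.

**Corollary 1.** *Assume the hypotheses of Theorem 1, together with* (T) *and* (C) *for some formula $\phi$. Let $N$ be as in the proof. Then $\delta_{n+1}=\top$ for all $n\ge N$, and $K_N(d)=\mathrm{Truth}(\phi,d)$ for every data case $d$.*

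*Proof.* The first claim follows from (1), since $\varepsilon_n$ is unsatisfiable for $n\ge N$. For the second, choose $m$ with $d=d_m$. By (C) and (P), $K_n(d)=\mathrm{Truth}(\phi,d)$ for all $n\ge m$. Take $n=\max(m,N)$. ∎

The second claim recovers, in this setting and by the same reasoning, the correctness of the limit [2, Proposition 2]. The first shows that the intended process converges even syntactically. Suppose that knowledge bases are compared symbol by symbol, and that a step with $\delta_{n+1}=\top$ is simply skipped. The proof that $\varepsilon_n$ is unsatisfiable did not use the convention of Section 3.1, so every step from $N$ onwards is skipped.

Under (T) and (C), one can also dispense with completeness.

**Proposition 1.** *Consider a scenario for an arbitrary sequence of data cases that satisfies* (T) *and* (C) *for some formula $\phi$. If all $\delta_n$ are built from a finite set $A$ of atoms, then $K_{n+1}\neq K_n$ for at most $2^{|A|}$ values of $n$. For every finite $A$, some such scenario attains the bound.*

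*Proof.* If $K_{n+1}\ne K_n$, then $\delta_{n+1}\neq\top$, so $d_{n+1}$ satisfies $\varepsilon_n$ by (1). By (P), none of $d_1,\ldots,d_n$ does. Since $\varepsilon_n$ is built from $A$, the set $d_{n+1}\cap A$ differs from each of $d_1\cap A,\ldots,d_n\cap A$. This can happen at most $2^{|A|}$ times.

To attain the bound, take $\phi=\neg\top$ and begin the data with the $2^{|A|}$ subsets of $A$. For $1\le n\le 2^{|A|}$, let $\delta_n$ be a formula over $A$ that is false exactly on the data cases $d$ with $d\cap A=d_n$. For larger $n$, let $\delta_n=\top$. For $n\le 2^{|A|}$, induction shows that $K_n(d)=0$ iff $d\cap A\in\{d_1,\ldots,d_n\}$. Hence (P), (T) and (C) hold, and each of the first $2^{|A|}$ steps changes the knowledge base. ∎

These arguments have counterparts in learning theory. In Theorem 1, the subsets of $A$ play the role of a characteristic sample in the sense of Gold [5] and de la Higuera [6]: a finite set of data whose presence forces a learner to succeed. Proposition 1 adapts a familiar remark about the mistake bound model of Littlestone [7], that a learner which remembers its corrections errs at most once on each point of a finite domain.

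## 5 Conclusion and Further Work

We have derived the convergence theorem of Cao, Martin and Compton directly from the requirement that revisions respect past cases. When those cases include every valuation of the expert's attributes, there is no room left for an exception.

Proposition 1 shows that a finite vocabulary alone cannot prevent exponentially many revisions, even for a constant target. It would be useful to know which natural constraints on the expert's choice of conditions make the number of revisions polynomial in the size of the target formula.
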